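# Source Coding with Unbounded Memory and Causally Controllable Side Information: Gaussian Sources in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In source coding with a causally controllable side information "vending machine", the decoder chooses each measurement from the message and from earlier measurements, and it estimates the source without look-ahead. When memory is confined to independent blocks, the rate-distortion-cost function is known as an optimization over codetrees. This paper treats continuous-time stationary Gaussian sources with any bounded, integrable spectrum, under squared error. The decoder measures the source in white noise that the encoder does not see, and its action is the signal-to-noise ratio (SNR). For a fixed SNR, a water-filling formula is shown to be exact at every distortion. For a bounded, adaptively controlled SNR with an increasing, strongly convex cost, the same formula is exact below an explicit water level that does not depend on the spectrum. Above a second explicit level, binning combined with short measurement bursts beats the formula for every cost that admits a cheaper action. This second level is sharp. Special cases include vector sources with in-block memory and a repeat request model.

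## I. Introduction and System Model

Consider a decoder that receives a description $W$ of a source $X$ and also owns a sensor. It may tune the sensor according to $W$ and to its earlier readings, at a cost, and it must estimate the source in real time. For memoryless models, the trade-off between rate, distortion and cost was found by Permuter and Weissman [3], extending Weissman and El Gamal [2]. Simeone [1] solved the case of in-block memory (iBM), where the answer is a mutual information minimized over distributions of codetrees. The number of codetrees grows doubly exponentially with the memory length, which makes this characterization hard to use when the memory never resets.

For such sources, the explicit results that we know of let the encoder see the side information. They concern feedforward [4], [5] and delayed side information [6]. Work on causal encoders, such as [7], imposes a different constraint. Noise that the encoder does not see raises two difficulties.

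- The encoder may bin its codewords, and binning can help even under causal decoding (Sec. III-E).
- The source need not be Gaussian given $W$. The classical proof that adaptive scheduling of linear sensors is useless [8] then no longer applies.

We address both difficulties for a stationary Gaussian source with spectrum $S(f)$ measured in white noise. For an SNR $a>0$ and a water level $\theta>0$, let $S_\theta=\min(S,\theta)$ and

$$
R_\theta=\frac12\int\log^+\frac{S(f)}{\theta}\,df,\qquad 
D_\theta=\frac1a\int\log\big(1+aS_\theta(f)\big)\,df. \tag{1}
$$

As $a\to0$, this is Kolmogorov's rate-distortion function [9]. At zero rate, it is the Yovits–Jackson formula for the Wiener filter [10].

Proposition 1 proves that (1) is optimal at every distortion when the SNR is fixed. It also proves optimality against all adaptive SNR policies when $\theta(a_{\max}-a)<1$ and the cost has enough curvature. Proposition 2 proves that (1) is not optimal when $\theta(a_{\max}-a)>1$, provided that the rate is positive and some action is cheaper than $a$.

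The proofs use the identity of Duncan [11] and of Kadota, Zakai and Ziv [12]. For a fixed SNR, this identity turns the problem into a Gaussian information bottleneck [13], which gives another route to (1). Adaptive actions need a further tool, Lemma 1. It rests on a supermartingale built from the posterior covariance, a process that is also central to stochastic localization [14].

*Notation*: Logarithms are natural, $Y^t$ is the path of $Y$ on $[0,t]$, and $\preceq$ is the semidefinite order. The Frobenius or Hilbert–Schmidt norm is $\|\cdot\|_F$.

### A. System Model

A code of duration $T$ involves the following quantities.

- The **source** $X_t$ is a zero-mean stationary Gaussian process with autocovariance $\rho$. Its spectral density $S$ is bounded, integrable and not identically zero.
- The **message** $W\in\mathcal W$ is a function of $X^T$. The rate is $T^{-1}\log|\mathcal W|$.
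- The **action** $A_t$ is a function of $(W,Y^t)$ with values in a compact set $\mathcal A\subset[0,\infty)$. The extreme elements of $\mathcal A$ are $a_{\min}$ and $a_{\max}$.
- The **side information** obeys
$$
dY_t=\sqrt{A_t}\,X_t\,dt+dB_t, \tag{2}
$$
where $B$ is a standard Brownian motion independent of $X$. Any nonanticipative policy for which (2) has a unique strong solution is allowed. This includes all policies that switch on a finite time grid.
- The **estimate** $\hat X_t$ is a function of $(W,Y^t)$.

As in [1], the rules for actions and estimates selected by one message form a *codetree*. Fix a bounded cost $\gamma:\mathcal A\to[0,\infty)$. A triple $(R,D,\Gamma)$ is achievable if, for every $\epsilon>0$ and all large $T$, some code of rate at most $R+\epsilon$ satisfies

$$
\frac1T E\int_0^T(X_t-\hat X_t)^2dt\le D+\epsilon,\qquad \frac1TE\int_0^T\gamma(A_t)\,dt\le\Gamma+\epsilon .
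$$

The infimum $R(D,\Gamma)$ of the achievable rates is convex, by time-sharing.

### B. Known Results Used in the Proofs

Let $(\sigma_k,e_k)$ be the eigenvalues and orthonormal eigenfunctions of the kernel $\rho(t-s)$ on $[0,T]$.

**(F1)** [11], [12] Let $V$ be independent of $B$, and let $W$ be a function of $V$. Suppose that $dY_t=g_t(V,Y^t)dt+dB_t$ has a unique strong solution and that $E\int_0^T\|g_t\|^2dt<\infty$. Then

$$
I(V;Y^T|W)=\frac12E\int_0^T\big\|g_t-E[g_t|W,Y^t]\big\|^2dt.
$$

**(F2)** [15, Sec. 8.5] If $g$ is nondecreasing and Lipschitz with $g(0)=0$, then $T^{-1}\sum_kg(\sigma_k)\to\int g(S(f))\,df$.

**(F3)** [15, Sec. 9.7] Without side information, rate $R_\theta$ achieves distortion $\int S_\theta\, df$.

**(F4)** Cut the source into blocks of fixed duration. Fix a test channel from one block to a variable $U$, a codetree for each value of $U$, and a nonnegative weighted sum of distortion and cost. If the blocks are stationary and ergodic, then $I(X;U)$ nats per block suffice to approach the weighted sum given by the test channel.

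Fact (F4) is the source coding theorem for abstract alphabets [16, Ch. 7], with codetrees as reproduction letters as in [1]. A codetree with zero estimate serves as the reference letter. Ergodicity holds here because a Gaussian process with a spectral density is mixing.

## II. Main Results

### A. Equivalent Formulation

The best estimate is the conditional mean, whose conditional error variance is $P_t=\mathrm{Var}(X_t|W,Y^t)$. By (F1), for every $\beta>0$,

$$
2I(X^T;W)+\beta E\int_0^TP_t\,dt=2I(X^T;W,Y^T)+E\int_0^T(\beta-A_t)P_t\,dt. \tag{3}
$$

Thus a nat that is learned from the sensor at time $t$ is paid for with $2/A_t$ units of distortion. This suggests that binning is unprofitable as long as $A_t\le\beta$. The next lemma turns that observation into a converse for general adaptive linear sensors.

Let $\xi\sim\mathcal N(0,K)$ in $\mathbb R^m$, with $K\succ0$. Let $W$ be any random element with $I(\xi;W)<\infty$, and let $B$ be a vector Brownian motion independent of $(\xi,W)$. Suppose that

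$$
dY_t=(C_t\xi+b_t)\,dt+dB_t
$$

satisfies the hypotheses of (F1), where $C_t$ and $b_t$ are functions of $(W,Y^t)$ and $C_t$ is bounded. Put $\Sigma_t=\mathrm{Cov}(\xi|W,Y^t)$ and $\phi(x)=x-1-\log x$.

**Lemma 1.** *Let $Q_t$ be bounded deterministic weight matrices such that, almost surely,*

$$
\beta Q_t\succeq C_t^\top C_t\quad\text{for all }t. \tag{4}
$$

*Let $\Lambda\succ0$ and $M_0\succeq0$ be deterministic, with $M_0(\Lambda-K^{-1})=0$. Define the random matrices*

$$
N_t=\Lambda+\int_0^tC_s^\top C_s\,ds,\qquad 
M=M_0+\int_0^TN_t^{-1}(\beta Q_t-C_t^\top C_t)N_t^{-1}dt,
$$

*and $\Xi=N_T^{1/2}MN_T^{1/2}$. Then*

$$
2I(\xi;W)+\beta E\int_0^T\mathrm{tr}(Q_t\Sigma_t)\,dt\ \ge\ \log\det(K\Lambda)+E\Big[\beta\int_0^T\mathrm{tr}(Q_tN_t^{-1})\,dt-\mathrm{tr}\,\phi(\Xi)\Big]. \tag{5}
$$

*Proof:* See Appendix A. ∎

The right side of (5) depends on the code only through the realized path of sensor settings. Its first two terms describe a Gaussian codebook followed by a Kalman filter run along that path. The last term bounds everything that other codes can gain. We will estimate it with

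$$
\phi(x)=\int_1^x\frac{y-1}{y}\,dy\le\frac{(x-1)^2}{2\min(x,1)}. \tag{6}
$$

### B. Rate-Distortion-Cost Function

Fix a nominal action $a\in\mathcal A$ with $a>0$. We say that the cost has *curvature $\kappa$ at $a$* if, for some $\mu>0$,

$$
\gamma(b)\ge\gamma(a)+\mu\big[(b-a)+\kappa(b-a)^2\big]\quad\text{for all }b\in\mathcal A. \tag{7}
$$

An increasing, strongly convex cost on an interval has positive curvature at every $a>a_{\min}$. For example, $\gamma(b)=b^2$ has $\kappa=1/(2a)$. For finite $\mathcal A$, it suffices that a line of positive slope through $(a,\gamma(a))$ pass strictly below the other points of the graph.

**Proposition 1.** *We have*

$$
R\big(D_\theta,\gamma(a)\big)=R_\theta \tag{8}
$$

*in each of the following cases.*

*(i) The SNR is fixed, $\mathcal A=\{a\}$, and $\theta>0$ is arbitrary.*

*(ii) We have $a_{\min}>0$ and $\theta(a_{\max}-a)<1$, and the cost has curvature at $a$ of at least*

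$$
\kappa_0(\theta)=\frac{2r^2\,\theta\,(1+a_{\max}\theta)^3}{1-\theta(a_{\max}-a)},\qquad r=\frac{a_{\max}}{a_{\min}}. \tag{9}
$$

*Since $\kappa_0(\theta)\to0$ as $\theta\to0$, any positive curvature in (ii) gives (8) for all $\theta$ below a level that does not depend on $S$.*

*Proof:* We first introduce notation that is also used in the converse. Let $\theta_k=\min(\sigma_k,\theta)$. For $m\le\infty$, set

$$
c_t=\big(\sqrt{\theta_k}\,e_k(t)\big)_{k\le m},\qquad \Theta=\int_0^Tc_tc_t^\top dt=\mathrm{diag}(\theta_k),
$$

$$
\bar N_t=I+a\int_0^tc_sc_s^\top ds,\qquad \bar v_t=\bar N_t^{-1}c_t,\qquad h(t,s)=c_s^\top\bar v_t\quad(s\le t).
$$

When $m=\infty$, the vector $c_t$ lies in $\ell^2$ and $\bar N_t-I$ has finite trace. Differentiating $\bar N_t^{-1}$ and $\log\det\bar N_t$ gives

$$
\int_0^T\bar v_t\bar v_t^\top dt=\Theta(I+a\Theta)^{-1},\qquad \int_0^Tc_t^\top\bar v_t\,dt=\frac1a\sum_{k\le m}\log(1+a\theta_k). \tag{10}
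$$

For achievability, take $m=\infty$ and a code from (F3). Let $U_t=E[X_t|W]$, and let $d_k$ be the mean squared error of $U$ along $e_k$. Then $d_k\le\sigma_k$. By (F2) and (F3), we may also assume $\sum_k(d_k-\theta_k)\le\epsilon T$. The decoder uses the constant action $a$ and outputs

$$
\hat X_t=U_t+\sqrt a\int_0^th(t,s)\big(dY_s-\sqrt a\,U_s\,ds\big).
$$

Its error is $\mathsf L(X-U)_t-\sqrt a\int_0^th(t,s)\,dB_s$, where

$$
(\mathsf Lx)_t=x_t-a\int_0^th(t,s)x_s\,ds .
$$

The operator $\mathsf L$ maps each coordinate of $c_t$ to the same coordinate of $c_t-(\bar N_t-I)\bar v_t=\bar v_t$. By (10), the functions $\mathsf Le_k$ are therefore orthogonal, with squared norms $1/(1+a\theta_k)$. The noise term is independent of $X-U$ and has energy $\int_0^T\bar v_t^\top(\bar N_t-I)\bar v_t\,dt$. Hence

$$
E\int_0^T(X_t-\hat X_t)^2dt=\frac1a\sum_k\log(1+a\theta_k)+\sum_k\frac{d_k-\theta_k}{1+a\theta_k}. \tag{11}
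$$

Whenever $\theta_k<\theta$, we have $d_k-\theta_k\le0$. So the last sum is at most $\sum_k(d_k-\theta_k)/(1+a\theta)\le\epsilon T$, and (F2) completes the proof of achievability. The converse is given in Appendix B. ∎

*Remark 1.* Under the conditions of Proposition 1, an ordinary rate-distortion code followed by a linear filter is optimal. Nothing is gained by binning, by letting the message schedule the sensor, or by adapting the sensor to its readings.

*Remark 2.* The conclusion for small $\theta$ also holds when $a_{\min}=0$. Suppose that (7) holds with $\kappa>0$, and choose $a_0\in(0,a)$ such that

$$
a_0+\kappa a^2/2\le\kappa(a-a_0)^2 .
$$

Give the decoder a second, independent measurement with SNR $(a_0-A_t)^+$ for free. Lemma 1 and Appendix B then apply with $\max(A_t,a_0)$ in place of $A_t$. By the choice of $a_0$, (7) remains true with $\kappa/2$ and $\max(b,a_0)$ on its right side. Thus (8) holds whenever $\theta(a_{\max}-a)<1$ and $\kappa_0(\theta)\le\kappa/2$, where now $r=a_{\max}/a_0$.

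### C. The Threshold Is Sharp

Below the level $\theta=1/(a_{\max}-a)$, a sufficiently curved cost makes (8) exact. Above that level, no curvature is enough.

**Proposition 2.** *Suppose that $R_\theta>0$, that some action costs less than $a$, and that $\theta(a_{\max}-a)>1$. Then*

$$
R\big(D_\theta,\gamma(a)\big)<R_\theta .
$$

*Proof:* See Appendix C. ∎

The better code merges codewords that nearly agree up to some instant and then separate abruptly. The decoder tells them apart with a burst of measurement at SNR $a_{\max}$. The burst can be made so short that its cost is negligible.

## III. Special Cases and Examples

### A. Action-Independent Side Information

Proposition 1(i) gives the whole rate-distortion function. The encoder in its proof does not depend on $a$, which has the following consequence.

**Corollary 1.** *Let finitely many causal decoders receive the same message, each with its own fixed SNR and distortion target. The minimum rate is the largest of their individual rate-distortion functions.*

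With non-causal decoders, serving several SNRs at once generally requires extra rate [17].

*Example 1.* For the Gauss–Markov spectrum $S(f)=1/((2\pi f)^2+\alpha^2)$, put $\theta=1/(\omega^2+\alpha^2)$ and $\alpha'=\sqrt{\alpha^2+a}$. Then (1) becomes

$$
R=\frac1\pi\Big(\omega-\alpha\arctan\frac\omega\alpha\Big),\qquad 
D=\frac2{\pi a}\Big(\alpha'\arctan\frac{\alpha'}\omega-\alpha\arctan\frac\alpha\omega\Big).
$$

As $\omega\to0$, we recover the Kalman–Bucy error $(\alpha'-\alpha)/a$.

*Example 2.* Let $S=S_0$ on $[-F,F]$ and $S=0$ elsewhere. Then

$$
D=\frac{2F}a\log\big(1+aS_0e^{-R/F}\big).
$$

Non-causal decoding of the Nyquist samples gives $D=2FS_0e^{-R/F}/(1+aS_0)$ [18]. As $D\to0$, the rate penalty for causality tends to $F\log(1+aS_0)$. This is the entire information rate between the source and the side information.

### B. Linear Action Cost

Some curvature is needed in Proposition 1(ii). Take the source of Example 2 with $\theta<S_0$ and $\gamma(b)=b$, and let $a$ be an interior point of $\mathcal A$. Put $\beta=a+1/\theta$. A constant action $b$ near $a$, used with water level $1/(\beta-b)$, achieves

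$$
2R+\beta D=2F\Big[\log(S_0\beta)+1-\sum_{k\ge1}\frac{(b/\beta)^k}{k(k+1)}\Big].
$$

This is strictly concave in $b$. Time-sharing between $a-\epsilon$ and $a+\epsilon$ therefore lowers $2R+\beta D$ at the same cost. By Step 1 of Appendix C, (8) fails.

### C. Vector Sources with In-Block Memory

Let each block, of duration $L$, carry an independent vector $\xi\sim\mathcal N(0,K)$ with $K\succ0$. Within a block, the decoder sees $dY_t=C_t\xi\,dt+dB_t$. Its distortion at time $t$ is $(\xi-\hat\xi_t)^\top Q_t(\xi-\hat\xi_t)$. The matrices $C_t$ and $Q_t\succeq0$ are bounded and deterministic.

**Corollary 2.** *Let $\beta>0$ satisfy (4). Then*

$$
\min_D\,\big[2R(D)+\beta D\big]=\frac1L\min_{\Lambda\succeq K^{-1}}\Big[\log\det(K\Lambda)+\beta\int_0^L\mathrm{tr}(Q_tN_t^{-1})\,dt\Big],
$$

*where $N_t=\Lambda+\int_0^tC_s^\top C_s\,ds$. If $Q_t$ is uniformly positive definite, this covers all sufficiently large $\beta$.*

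*Proof:* Achievability follows from (F4), using a Gaussian test channel with posterior covariance $\Lambda^{-1}$ and a Kalman filter.

For the converse, note that the objective is coercive and so has a minimizer $\Lambda$. Its gradient there is

$$
M_0=\Lambda^{-1}-\beta\int_0^LN_t^{-1}Q_tN_t^{-1}dt .
$$

First-order optimality gives $M_0\succeq0$ and $M_0(\Lambda-K^{-1})=0$. With this choice, $M=N_L^{-1}$ and $\Xi=I$.

Let $W_i$ consist of $W$ together with the sources and noises of all blocks before the $i$th. Then $\sum_iI(\xi_i;W_i)\le\log|\mathcal W|$. Apply Lemma 1 to block $i$ with $W_i$, and sum over $i$. ∎

In this range of $\beta$, the optimization over codetrees reduces to an optimization over one matrix.

### D. Side Information Repeat Request

We next consider a Gaussian counterpart of the repeat request model of [1]. Independent $\mathcal N(0,\sigma^2)$ symbols are each held for one unit of time. The decoder may switch its sensor on and off adaptively, so $\mathcal A=\{0,a\}$. The cost is the fraction of time during which the sensor is on.

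**Corollary 3.** *For $0\le\Gamma\le1$ and $0<\theta\le\min\{\sigma^2,1/(10a)\}$, we have*

$$
R(D,\Gamma)=\frac12\log\frac{\sigma^2}{\theta}\quad\text{at}\quad D=\frac1a\log(1+a\theta\Gamma)+\frac{(1-\Gamma)\theta}{1+a\theta\Gamma}.
$$

*Proof:* A Gaussian test channel with error variance $\theta$ achieves this point when the sensor is on during the first fraction $\Gamma$ of each block. Indeed, $D=\int_0^1\bar N_t^{-1}dt$, where now $\bar N_t=1/\theta+a\min(t,\Gamma)$.

For the converse, put $x=a\theta$. Apply Lemma 1 to each block as in Corollary 2, with $Q_t=1$, $\Lambda=1/\theta$, $M_0=0$ and

$$
\beta=\frac{\theta}{\int_0^1\bar N_t^{-2}dt}\in\Big[\frac1\theta,\frac{(1+x)^2}\theta\Big].
$$

Condition (4) holds because $\beta\ge1/\theta>a$. Let $z_t=N_t-\bar N_t$ and $z^*=\max_t|z_t|$. We have

$$
|\Xi-1|=\beta N_1\Big|\int_0^1(N_t^{-2}-\bar N_t^{-2})\,dt\Big|\le2\beta(1+x)\theta^2z^*,\qquad 
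\Xi\ge\frac{\beta-a}{N_1}\ge\frac{1-x}{1+x}.
$$

By (6), it follows that

$$
\phi(\Xi)\le\frac{2\beta(1+x)^5\theta^3(z^*)^2}{1-x}.
$$

The function $z_t$ starts at zero and is $a$-Lipschitz. It falls by some amount $p$ on $[0,\Gamma]$ and then rises by some amount $q$, so $z^*\le\max(p,q)$. Put $\nu=(1-\Gamma)\bar N_1^{-2}$. Convexity of $1/N$ gives

$$
\begin{aligned}
\int_0^1N_t^{-1}dt-D+\nu z_1&\ge\int_0^\Gamma\bar N_t^{-2}|z_t|\,dt+\bar N_1^{-2}\int_\Gamma^1(z_1-z_t)\,dt\\
&\ge\frac{\theta^2(p^2+q^2)}{2a(1+x)^2}.
\end{aligned}
$$

This is at least $\phi(\Xi)/\beta$, because $4x(1+x)^7\le1-x$ for $x\le1/10$. The right side of (5) is therefore at least

$$
\log(\sigma^2/\theta)+\beta D-\beta\nu E[z_1].
$$

The cost constraint bounds the average of $E[z_1]$ over the blocks by $a\epsilon$. Summing over the blocks proves the converse. ∎

### E. Memoryless Source in Discrete Time

If distortion is counted only at the end of each block, condition (4) fails. With a fixed SNR, this is the model of [2]: the $X_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $Y_i$ is $\sqrt aX_i$ plus standard Gaussian noise. Gaussian test channels give the curve

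$$
\tfrac12\log\big(\sigma^2(1/D-a)\big),\qquad 0<D\le D_0=\frac{\sigma^2}{1+a\sigma^2}.
$$

Time-sharing gives its lower convex envelope $R_G(D)$.

**Proposition 3.** *For every $a>0$ and $0<D<D_0$, we have $R(D)<R_G(D)$.*

*Proof:* The curve is convex for $D\le1/(2a)$ and concave afterwards. So $R_G(D)$ is attained by using one test channel $X=U+V$, with $\mathrm{Var}(V)=\theta<\sigma^2$, for a positive fraction of the time, and zero rate otherwise.

Erase the sign of $U$ when $|U|>\Delta$, an event of probability $p$. As $\Delta\to\infty$, the erased sign can be read from $X$ with vanishing error. The mutual information thus falls by $p(\log2-o(1))$.

The decoder replaces the erased sign by the sign of $Y$. A wrong sign moves the estimate away from $E[X|U,Y]$ by at most $2|U|$. By orthogonality, the distortion grows by at most

$$
p\,\sup_{u>\Delta}4u^2e^{-au^2/(2+2a\theta)}=o(p).
$$

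Spending a fraction $o(p)$ of the time at distortion $D/2$ restores the distortion and adds only $o(p)$ to the rate. For large $\Delta$, the net change in rate is negative. ∎

## IV. Concluding Remarks

For Gaussian sources measured in white noise, the block structure of [1] can be removed, and the optimization over codetrees reduces to water-filling. This holds at all distortions for a fixed sensor, and at low distortion for a controllable sensor with a curved cost. The value of $R(D,\Gamma)$ remains open above the threshold of Proposition 2, and for stationary sources with a linear cost. In those regimes, we have only shown that constant actions can be beaten.

## Appendix A: Proof of Lemma 1

Let $\mathcal F_t=\sigma(W,Y^t)$ and $Z_t=N_t\Sigma_tN_t-N_t$. We first show that

$$
Z_t\succeq E[Z_T|\mathcal F_t]. \tag{12}
$$

Define

$$
\eta_t=\Lambda\xi-\int_0^tC_s^\top dB_s=N_t\xi-\int_0^tC_s^\top(dY_s-b_s\,ds).
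$$

The second expression shows that $\mathrm{Cov}(\eta_t|\mathcal F_t)=N_t\Sigma_tN_t$. The first shows that $\eta_T-\eta_t$ has mean zero given $(\xi,W,B^t)$, and these variables determine both $\eta_t$ and $\mathcal F_t$.

By Itô's isometry, the second moment matrix of $\eta_T-E[\eta_t|\mathcal F_t]$ given $\mathcal F_t$ is therefore

$$
N_t\Sigma_tN_t+E[N_T-N_t|\mathcal F_t].
$$

Now $E[\eta_t|\mathcal F_t]$ is one particular $\mathcal F_T$-measurable estimate of $\eta_T$. So this matrix dominates $E[N_T\Sigma_TN_T|\mathcal F_t]$, which proves (12).

Put $G_t=\beta Q_t-C_t^\top C_t\succeq0$. This matrix and $N_t$ are $\mathcal F_t$-measurable, and $\Sigma_t=N_t^{-1}+N_t^{-1}Z_tN_t^{-1}$. Thus (12) gives

$$
E\,\mathrm{tr}(G_t\Sigma_t)\ge E\,\mathrm{tr}(G_tN_t^{-1})+E\,\mathrm{tr}(N_t^{-1}G_tN_t^{-1}Z_T).
$$

Since $E\Sigma_0\preceq K$, (12) also gives

$$
E\,\mathrm{tr}(M_0Z_T)\le E\,\mathrm{tr}(M_0Z_0)\le\mathrm{tr}\big(M_0(\Lambda-K^{-1})K\Lambda\big)=0.
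$$

Combine these bounds and use $\int_0^T\mathrm{tr}(C_t^\top C_tN_t^{-1})\,dt=\log\det N_T-\log\det\Lambda$. We obtain

$$
E\int_0^T\mathrm{tr}(G_t\Sigma_t)\,dt\ge E\Big[\beta\int_0^T\mathrm{tr}(Q_tN_t^{-1})\,dt-\log\frac{\det N_T}{\det\Lambda}+\mathrm{tr}(MZ_T)\Big]. \tag{13}
$$

By (F1), the left side of (5) equals $2I(\xi;W,Y^T)$ plus the left side of (13). This mutual information is finite, so $\Sigma_T\succ0$ almost surely. The maximum entropy bound gives

$$
2I(\xi;W,Y^T)\ge\log\det K-E\log\det\Sigma_T .
$$

Finally, let $\Sigma'=N_T^{1/2}\Sigma_TN_T^{1/2}$. Then

$$
\mathrm{tr}(MZ_T)-\log\det(N_T\Sigma_T)=\mathrm{tr}\big(\Xi(\Sigma'-I)\big)-\log\det\Sigma'\ge-\mathrm{tr}\,\phi(\Xi),
$$

because $\mathrm{tr}(\Xi\Sigma')-\log\det(\Xi\Sigma')\ge m$. If $\Xi$ is singular, the bound is trivial. The last two displays and (13) yield (5). ∎

## Appendix B: Proof of the Converse of Proposition 1

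Fix a code with rate at most $R+\epsilon$, distortion at most $D+\epsilon$ and cost at most $\gamma(a)+\epsilon$. Put $\beta=a+1/\theta$ and $\delta_t=A_t-a$. In both cases of the proposition, $\beta>a_{\max}$.

*Step 1: Application of Lemma 1.* Choose a finite $m$ with $\sum_{k>m}\sigma_k\le1$, and let $\xi_k=\langle X,e_k\rangle/\sqrt{\theta_k}$ for $k\le m$. Let $W'$ consist of $W$ and all coefficients $\langle X,e_k\rangle$ with $k>m$. These coefficients are independent of $\xi$, so $I(\xi;W')\le T(R+\epsilon)$. Moreover, $X_t-c_t^\top\xi$ is a function of $W'$.

Apply Lemma 1 to $W'$ with $C_t=\sqrt{A_t}\,c_t^\top$, $Q_t=c_tc_t^\top$, and

$$
K=\mathrm{diag}\Big(\frac{\sigma_k}{\theta_k}\Big),\qquad\Lambda=I,\qquad M_0=\mathrm{diag}\Big(\frac{1-\theta_k/\theta}{1+a\theta_k}\Big).
$$

Each $\theta_k$ equals $\theta$ or $\sigma_k$, so $M_0(I-K^{-1})=0$. With $v_t=N_t^{-1}c_t$, the lemma gives

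$$
2T(R+\epsilon)+\beta T(D+\epsilon)\ge\sum_{k\le m}\log\frac{\sigma_k}{\theta_k}+E\Big[\beta\int_0^Tc_t^\top v_t\,dt-\mathrm{tr}\,\phi(\Xi)\Big]. \tag{14}
$$

We bound the bracket separately for each action path, in terms of the deterministic function

$$
\psi_s=\int_s^Th(t,s)^2\,dt .
$$

*Step 2: The filtering term.* We have

$$
c_t^\top N_t^{-1}c_t\ge2c_t^\top\bar v_t-\bar v_t^\top N_t\bar v_t=c_t^\top\bar v_t-\int_0^t\delta_sh(t,s)^2ds .
$$

Integrating and using (10),

$$
\int_0^Tc_t^\top v_t\,dt\ge\frac1a\sum_{k\le m}\log(1+a\theta_k)-\int_0^T\psi_s\delta_s\,ds. \tag{15}
$$

*Step 3: The correction term.* Differentiating $N_t^{-1}$ gives

$$
\int_0^TA_tv_tv_t^\top dt=I-N_T^{-1}. \tag{16}
$$

By (10), $M_0=I-\beta\int_0^T\bar v_t\bar v_t^\top dt$. Hence

$$
\Xi-I=\beta N_T^{1/2}\Big[\int_0^T(v_tv_t^\top-\bar v_t\bar v_t^\top)\,dt\Big]N_T^{1/2}. \tag{17}
$$

Next,

$$
v_t-\bar v_t=-N_t^{-1}\int_0^t\delta_sh(t,s)c_s\,ds .
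$$

We have $N_t\succeq I$, and Bessel's inequality gives $\|\int y_sc_s\,ds\|^2\le\theta\int y_s^2\,ds$ for every scalar function $y$. Therefore

$$
\int_0^T\|v_t-\bar v_t\|^2dt\le\theta\int_0^T\psi_s\delta_s^2\,ds .
$$

Since $N_T\preceq(1+a_{\max}\theta)I$, (16) shows that $\int v_tv_t^\top dt$ has operator norm at most $r\theta/(1+a_{\max}\theta)$. The same bound holds for $\bar v_t$, which corresponds to the constant path.

Write the integrand in (17) as $(v_t-\bar v_t)v_t^\top+\bar v_t(v_t-\bar v_t)^\top$, and apply

$$
\Big\|\int x_ty_t^\top dt\Big\|_F^2\le\Big\|\int y_ty_t^\top dt\Big\|\int\|x_t\|^2dt
$$

to both terms. This gives

$$
\|\Xi-I\|_F^2\le4\beta^2\theta^2r\,(1+a_{\max}\theta)\int_0^T\psi_s\delta_s^2\,ds. \tag{18}
$$

We also need a lower bound on $\Xi$. We have $\beta-A_t\ge(\beta/a_{\max}-1)A_t$. Also, $N_T\succeq I+a_{\min}\Theta$ implies $I-N_T^{-1}\succeq a_{\min}\Theta(I+a\Theta)^{-1}$. With (16), it follows that

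$$
M\succeq M_0+\frac{\beta-a_{\max}}r\,\Theta(I+a\Theta)^{-1}\succeq\frac{1-\theta(a_{\max}-a)}{r(1+a\theta)}\,I .
$$

The last matrix also bounds $\Xi$ from below, because $N_T\succeq I$. Using (6), (18) and $\beta\theta=1+a\theta$, we conclude that

$$
\mathrm{tr}\,\phi(\Xi)\le\beta\,\kappa_0(\theta)\int_0^T\psi_s\delta_s^2\,ds. \tag{19}
$$

Insert (15) and (19) into (14) and apply (F2). The omitted indices $k>m$ contribute $O(1)$. Thus

$$
2(R+\epsilon)+\beta(D+\epsilon)\ge2R_\theta+\beta D_\theta-\frac\beta TE\int_0^T\psi_s\big(\delta_s+\kappa_0\delta_s^2\big)ds-o(1). \tag{20}
$$

In case (i), $\delta\equiv0$, and setting $D=D_\theta$ proves the converse.

*Step 4: The function $\psi_s$ is asymptotically constant.* We show that, for some constant $\psi\ge0$,

$$
\int_0^T|\psi_s-\psi|\,ds=o(T). \tag{21}
$$

Let $\rho_\theta$ be the inverse Fourier transform of $S_\theta$. Let $\mathsf R$ and $\mathsf K$ be the operators on $L^2[0,T]$ with kernels $\rho_\theta(t-s)$ and $c_t^\top c_s$. Both are nonnegative and have norm at most $\theta$.

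Extend $e_k$ by zero, and let $\hat e_k$ be its Fourier transform. Since $\min(\cdot,\theta)$ is 1-Lipschitz,

$$
\|\mathsf Re_k-\theta_ke_k\|^2\le\int(S-\sigma_k)^2|\hat e_k|^2df=\int_{t\notin[0,T]}(\rho*e_k)(t)^2\,dt .
$$

Summing over all $k$ and using $\rho\in L^2$, we get

$$
\sum_k\|\mathsf Re_k-\theta_ke_k\|^2\le\int\min(|\tau|,T)\,\rho(\tau)^2d\tau=o(T). \tag{22}
$$

Truncation at $m$ changes $\mathsf K$ by at most 1 in Hilbert–Schmidt norm. Hence $\|\mathsf K-\mathsf R\|_F^2=o(T)$.

Let $g\in L^2(0,\infty)$ solve the Wiener–Hopf equation

$$
g(x)+a\int_0^\infty\rho_\theta(x-y)g(y)\,dy=\rho_\theta(x),\qquad x>0.
$$

A solution exists because the operator on the left is bounded and dominates the identity. Let $g_t(s)=g(t-s)$ and $h_t(s)=h(t,s)$ on $[0,t]$, and set both to zero elsewhere.

Multiplying $\bar N_t\bar v_t=c_t$ by $c_s^\top$ shows that $(h_t+a\mathsf Kh_t)(s)=c_s^\top c_t$ on $[0,t]$. On that interval, therefore,

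$$
\begin{aligned}
\big((I+a\mathsf K)(h_t-g_t)\big)(s)={}&\big[c_s^\top c_t-\rho_\theta(t-s)\big]-a\big((\mathsf K-\mathsf R)g_t\big)(s)\\
&+a\int_{-\infty}^0\rho_\theta(s-u)g(t-u)\,du .
\end{aligned}
$$

Each term on the right has squared integral $o(T)$ over $0\le s\le t\le T$.

- For the first term, this follows from $\|\mathsf K-\mathsf R\|_F^2=o(T)$.
- For the second, suppose first that $g\in L^1$. Young's inequality gives $\int_0^T\|(\mathsf K-\mathsf R)g_t\|^2dt\le\|g\|_1^2\|\mathsf K-\mathsf R\|_F^2=o(T)$. The general case follows by approximating $g$ in $L^2$, since $\|\mathsf K-\mathsf R\|\le2\theta$.
- For the third, the $L^2$ norm in $s$ is at most $a\theta\|g\|_{L^2(t,\infty)}$, which tends to zero as $t\to\infty$.

The compression of $I+a\mathsf K$ to $[0,t]$ dominates the identity. Hence $\int_0^T\|h_t-g_t\|^2dt=o(T)$. Exchanging the order of integration and using the triangle inequality gives

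$$
\int_0^T\big(\sqrt{\psi_s}-\|g\|_2\big)^2ds=o(T).
$$

The Cauchy–Schwarz inequality now yields (21), with $\psi=\|g\|_2^2$.

*Step 5: Conclusion.* Since $\delta_s$ is bounded, (21), (7) and the cost constraint give

$$
\frac1TE\int_0^T\psi_s(\delta_s+\kappa_0\delta_s^2)\,ds\le\frac\psi{\mu T}E\int_0^T\big(\gamma(A_s)-\gamma(a)\big)ds+o(1)\le\frac{\psi\epsilon}\mu+o(1).
$$

Let $T\to\infty$ and then $\epsilon\to0$ in (20). We obtain $2R+\beta D\ge2R_\theta+\beta D_\theta$, and so $R\ge R_\theta$ at $D=D_\theta$. ∎

## Appendix C: Proof of Proposition 2

Put $\beta=a+1/\theta$. By assumption, $\beta<a_{\max}$.

*Step 1: A supporting plane.* Suppose that (8) holds. Since some action is cheaper than $a$, the convex function $R(D,\Gamma)$ is finite near $(D_\theta,\gamma(a))$. Hence there are $\beta',\nu\ge0$ such that every achievable triple satisfies

$$
2R+\beta'D+\nu\Gamma\ge2R_\theta+\beta'D_\theta+\nu\gamma(a). \tag{23}
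$$

In particular, $\theta$ minimizes the locally Lipschitz function $\vartheta\mapsto2R_\vartheta+\beta'D_\vartheta$.The derivative of this function is, almost everywhere, the measure of $\{S>\vartheta\}$ times $\beta'/(1+a\vartheta)-1/\vartheta$. That measure is positive near $\theta$, because $R_\theta>0$. Therefore $\beta'=\beta$. By (F4), it now suffices to construct a test channel on one long block that violates (23).

*Step 2: Codeword components with an abrupt onset.* On $[0,T]$, write $X=U+V$ with $U$ and $V$ independent and Gaussian. Take their covariance operators to have eigenfunctions $e_k$, with eigenvalues $\sigma_k-\theta_k$ and $\theta_k$, respectively. By (11) and (F2), this test channel has rate $R_\theta+o(1)$ and, with action $a$, distortion at most $D_\theta+o(1)$.

Let $\mathsf G$ be the covariance operator of $U$. Let $\mathsf G_\infty$ be the convolution operator on the whole line with frequency response $S-S_\theta$.

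Fix a small $\epsilon\in(0,1)$. As $y$ ranges over compactly supported $L^2$ functions, the restrictions of $\mathsf G_\infty y$ are dense in $L^2(-\infty,\epsilon]$. Indeed, a function on that half-line that is orthogonal to all of them has a Fourier transform vanishing on $\{S>\theta\}$. This set has positive measure, so the function is zero by the Paley–Wiener uniqueness theorem.

Let $p=\epsilon^{-3/2}1_{[0,\epsilon]}$, a pulse of norm $1/\epsilon$. Choose $y$, supported in $[-\ell,\ell]$ with $\ell>1$, such that $\mathsf G_\infty y$ is within $\epsilon/2$ of $p$ in $L^2(-\infty,\epsilon]$. For $1\le j\le T/(2\ell)$, define

$$
t_j=(2j-1)\ell,\qquad y_j=y(\cdot-t_j),\qquad\Delta_j=\mathsf Gy_j .
$$

By (22), $\mathsf G$ differs from the compression of $\mathsf G_\infty$ to $[0,T]$ by $o(T)$ in squared Hilbert–Schmidt norm. The $y_j$ are orthogonal and have equal norms. So all but $o(T)$ indices satisfy

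$$
\|\Delta_j-p(\cdot-t_j)\|_{L^2[0,t_j+\epsilon]}\le\epsilon. \tag{24}
$$

Discard the other indices.

Let $\lambda=\|y\|^2\sup S$. The $y_j$ being orthogonal, we have $\sum_j\Delta_j\otimes\Delta_j\preceq\|y\|^2\mathsf G^2\preceq\lambda\mathsf G$. We can therefore write

$$
U=U_0+\sum_j\zeta_j\Delta_j,
$$

where the $\zeta_j$ are i.i.d. $\mathcal N(0,1/\lambda)$ and $U_0$ is an independent Gaussian process.

*Step 3: The test channel and the actions.* Call $j$ *active* if $1\le|\zeta_j|\le2$. Let $U'$ consist of $U_0$ and all the $\zeta_j$, with the signs of the active ones erased. Given $U'$, the erased signs $\chi=(\chi_j)$ are independent and uniform. Their expected number $n$ grows linearly in $T$ for fixed $\epsilon$.

The decoder uses action $a_{\max}$ on the *burst* $[t_j,t_j+\epsilon]$ for each active $j$, and action $a$ elsewhere. It outputs $E[X_t|U',Y^t]$.

Condition on $U'$, which makes the action path deterministic. Let $\Pi_t\ge0$ be the reduction in the minimum mean squared error at time $t$ that knowledge of $\chi$ would provide. Applying (F1) with and without $\chi$ shows that the information about $\chi$ in $Y^t$ is $\frac12\int_0^tA_s\Pi_s\,ds$. Define

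$$
I_b=\frac{a_{\max}}2E\int_{\text{bursts}}\Pi_t\,dt,\qquad I_o=\frac a2E\int_{\text{elsewhere}}\Pi_t\,dt .
$$

Then

$$
I_b+I_o=I(\chi;Y^T|U')\le n\log2 .
$$

*Step 4: The signs are learned during the bursts.* Condition on $j$ being active. Revealing $V$ and the other signs, which are independent of $\chi_j$, can only increase $I(\chi_j;Y^{t_j}|U')$. By (F1) and (24), this information is at most $2a_{\max}\epsilon^2$.

On the other hand, consider the statistic

$$
\frac{Y_{t_j+\epsilon}-Y_{t_j}}{\sqrt{a_{\max}\epsilon}} .
$$

By (24), it equals $\zeta_j$ times a number at least $1/\epsilon-\epsilon$, plus zero-mean Gaussian noise independent of $\zeta_j$. The noise variance is at most $\sup S+1/a_{\max}$. Its sign therefore recovers $\chi_j$ with an error probability that vanishes as $\epsilon\to0$, uniformly in $j$ and $T$.

By Fano's inequality, the burst lowers the conditional entropy of $\chi_j$ by at least $\log2-\eta(\epsilon)$, where $\eta(\epsilon)\to0$. The burst carries at least this much information about the whole vector $\chi$. Summing over the bursts,

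$$
I_b\ge n\big(\log2-\eta(\epsilon)\big),\qquad I_o\le n\,\eta(\epsilon). \tag{25}
$$

*Step 5: Comparison with the Gaussian test channel.* Given $U'$, the variables $\chi-X^T-Y^T$ form a Markov chain. Hence

$$
I(X^T;U')=I(X^T;U)-I(X^T;\chi|U')\le TR_\theta-I_b+o(T).
$$

If $\chi$ were known, the decoder would filter the Gaussian process $V$ at SNR at least $a$. Its total distortion would then be at most $TD_\theta+o(T)$. Not knowing $\chi$ adds $2I_b/a_{\max}+2I_o/a$. The total cost is at most $T\gamma(a)+n\epsilon\gamma(a_{\max})$.

By (25), the left side of (23) minus its right side is thus at most

$$
\frac nT\Big[-2\Big(1-\frac\beta{a_{\max}}\Big)\big(\log2-\eta(\epsilon)\big)+\frac{2\beta}a\eta(\epsilon)+\nu\epsilon\gamma(a_{\max})\Big]+o(1).
$$

Choose $\epsilon$ so that the bracket is negative, and then take $T$ large. Since $n/T$ tends to a positive constant, this contradicts (23). ∎
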